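\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\def\QED{~\rule[-1pt]{5pt}{5pt}\par}
\newenvironment{proof}{{\em Proof.}}{{\hfill\QED}\medskip}

\newcommand{\IC}{\mathbb{C}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IU}{\mathbb{U}}
\newcommand{\ID}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\RHinf}{\mathcal{RH}_\infty}
\newcommand{\tp}{^{\sf T}}

\begin{document}

\title{Robust Instability Radius for Networks of Stable Agents:
Order-Optimal Modal Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

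\begin{abstract}
This paper asks how small a perturbation can be and still stabilize an
unstable network of identical stable agents, each perturbed independently.
The most robustly unstable mode gives a lower bound $\varrho_+$ when all the
perturbations are equal, but this bound is known to apply to the robust
instability radius (RIR) only for special graphs. For every diagonally
normalizable interconnection, and for additive or multiplicative perturbations
with any stable weight, we prove that the RIR is at least
$\varrho_+/(C\sqrt m)$. Here $m$ is the number of unstable modes and $C$ depends
only on the order of the agent. If the interconnection has real eigenvalues,
$\sqrt m$ can be replaced by $1+\ln m$. Both orders are optimal. For symmetric
networks of $n$ agents with a constant additive weight, the worst ratio of
$\varrho_+$ to the RIR lies between $\frac2\pi\ln n$ and $\frac2\pi\ln n+15$.
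For this class, with $n$ unrestricted, we also determine within an absolute
constant factor the best lower bound obtainable from any given list of peak
gains of the unstable modes.
\end{abstract}

\begin{IEEEkeywords}
Robust instability, Multi-agent network systems, Heterogeneous uncertainty
\end{IEEEkeywords}

\section{Introduction}

Many biological rhythms, including that of the Repressilator \cite{Elowitz},
are produced by a network whose equilibrium is unstable. The components of such
a network are never exactly alike, and differences among components can
themselves have a stabilizing effect \cite{Motter}. A guarantee that the
equilibrium stays unstable must therefore allow each agent its own unmodeled
dynamics. The robust instability radius (RIR) $\rho_*$ measures the smallest
stabilizing perturbation of this kind, and every lower bound on it is such a
guarantee.

Building on the scalar theory in \cite{PCR}, Hara, Hori, Iwasaki, Kao and Khong
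\cite[Theorem~1]{Source} bounded the RIR by splitting the nominal network into
scalar modes $g_i$, one for each eigenvalue of the interconnection matrix $A$.
They obtained two modal lower bounds. The first, $\varrho_p$, is the minimum of
$1/\|g_i\|_\infty$ over all modes. It bounds $\rho_*$ when $A$ is diagonally
normalizable, but a single mode near the stability boundary makes it nearly
zero. The second, $\varrho_+$, is the maximum of $1/\|g_i\|_\infty$ over the
unstable modes. It does not have this defect, but it is proved there for
homogeneous perturbations only. It carries over to $\rho_*$ for cyclic networks
\cite{Cyclic,Companion}, and certain networks of rank one or two reduce to a
scalar loop \cite{Source,Companion}. This leaves the question of
{\em how much of $\varrho_+$ survives heterogeneous perturbations on a general
graph}.

This paper answers the question, up to constant factors, for stable agents.
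Suppose that $A$ is diagonally normalizable, that the perturbations are additive
or multiplicative with a stable weight, and that $m$ modes are unstable. The
first main result is that $\varrho_+/\rho_*$ is $O(\sqrt m)$, and is
$O(1+\ln m)$ when $A$ has real eigenvalues. The implied constants depend only on
the order of the agent. In particular, they do not depend on the weight or on
the number and location of the stable modes. The second result concerns real
eigenvalues and a constant additive weight. If $r_1\ge\dots\ge r_m$ are the
values $1/\|g_i\|_\infty$ of the unstable modes and $r_k=0$ for $k>m$, then
\[
\rho_*\ \ge\ \tfrac1{16}\max_{k\ge1}\,(r_k-r_{2k}).
\]
This bound can stay away from zero on growing networks for which
$\varrho_p\to0$. Both results extend, with an explicit correction, to all
diagonalizable $A$ and to stable linear fractional uncertainty models. Finally,
we show that the orders $\sqrt m$ and $\ln m$ are optimal, and that the second
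bound is attained within a factor of $128$ for every list of positive $r_i$.

The closest results outside control theory concern constant matrices. Kahan
\cite{Kahan73,Kahan75} proved that an arbitrary perturbation moves the
eigenvalues of an $n\times n$ Hermitian matrix by at most $O(\ln n)$ times its
norm. The coefficient $2/\pi$ goes back to \cite{Schonhage,Pokrzywa}, and
\cite{Herrero} has recently expressed the extremal distance between self-adjoint
and nilpotent matrices through the constant of \cite{Pokrzywa}. Those results do
not bound the RIR. Here the perturbation is dynamic and frequency weighted, it
is bounded only on a half plane, and only the unstable modes are to be counted.
We use harmonic function estimates instead, while the matrix literature supplies
ingredients for the extremal networks.

Section~\ref{sec:PF} sets up the problem, and Section~\ref{sec:basic} derives
necessary conditions for stability. The lower bounds are proved in
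Section~\ref{sec:lower} and their optimality in Section~\ref{sec:sharp}.
Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\noindent{\bf Notation:}
ORHP and CRHP stand for the open and closed right half planes, and $j$ is the
imaginary unit. We write
\begin{itemize}
\item $\RHinf$ : proper real-rational functions without poles in the CRHP,
\item $\|\cdot\|$, $\|\cdot\|_\infty$ : the spectral norm, and its supremum on
the imaginary axis,
\item $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ : the singular values of $X$,
\item $\ID(a,t)$ : the open disk with center $a$ and radius $t$.
\end{itemize}

\section{Problem Formulation}
\label{sec:PF}

\subsection{Uncertain Network Model}

We use the model of \cite{Source}. There are $n$ single-input-single-output
agents, coupled through $A\in\IR^{n\times n}$. Agent $i$ has the transfer
function
\[
h+\frac{q\,\delta_i}{1-w_{11}\delta_i},\qquad
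W=\begin{bmatrix}w_{11}&w_{12}\\ w_{21}&h\end{bmatrix},\qquad
q:=w_{12}w_{21},
\]
where $h$ is strictly proper and $\delta_i\in\RHinf$. The additive,
multiplicative and feedback types correspond to $(w_{11},q)=(0,w_a)$,
$(0,w_mh)$ and $(w_f,w_fh)$. With $H:=W\otimes I_n$ and
$\Delta:=\diag(\delta_1,\dots,\delta_n)$, the network is the feedback loop of
$H$ and $\nabla:=\diag(\Delta,A)$.

The {\em mode} associated with an eigenvalue $\lambda_i$ of $A$ is
\[
g_i:=w_{11}+\frac{q\lambda_i}{1-\lambda_ih}.
\]
Eigenvalues are always counted with multiplicity. Let $\IU$ be the set of $i$
for which $g_i$ has a pole in the CRHP, and put $m:=|\IU|$. The following is
assumed throughout.

\begin{ass}\label{ass}
$W\in\RHinf^{2\times2}$, $A$ is diagonalizable, and $m\ge1$.
\end{ass}

Since $H$ and $\nabla$ are stable, the network is internally stable if and only
if $(I-H\nabla)^{-1}\in\RHinf^{2n\times2n}$, that is,
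\begin{equation}\label{eq:IS}
\det(I-H(s)\nabla(s))\ne0\quad\text{for all }s\in{\rm CRHP}\cup\{\infty\}.
\end{equation}

\subsection{Lower Bound Problem}

The RIR $\rho_*$ is the infimum of $\|\Delta\|_\infty$ over the stable diagonal
$\Delta$ that satisfy \eqref{eq:IS}, with $\inf\emptyset=\infty$. The modal
quantities of \cite{Source} are
\[
\varrho_p:=\min_{1\le i\le n}1/\|g_i\|_\infty,\qquad
\varrho_+:=\max_{i\in\IU}1/\|g_i\|_\infty .
\]
For $i\in\IU$, we call $1/\|g_i\|_\infty$ the {\em margin} of the mode.

One normalization lets us treat all $A$ and $W$ together. Let $\chi$ be the
infimum of $\|T\|\,\|T^{-1}\|$ over the matrices $T$ that diagonalize
$DAD^{-1}$ for some diagonal $D>0$. Define
\[
\hat\rho:=\frac{\chi\,\rho_*}{1-\rho_*\|w_{11}\|_\infty}
\]
if $\rho_*$ is finite and the denominator is positive, and $\hat\rho:=\infty$
otherwise. Then, for $r>0$,
\begin{equation}\label{eq:convert}
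\hat\rho\ge r\quad\Longrightarrow\quad
\rho_*\ge\frac{1}{\|w_{11}\|_\infty+\chi/r}.
\end{equation}
The matrix $A$ is {\em diagonally normalizable} if some $DAD^{-1}$ is normal.
In that case $\chi=1$. If in addition $w_{11}=0$, then $\hat\rho=\rho_*$. Our
aim is to bound $\hat\rho$ from below using the unstable modes alone.

\section{Basic Stability Analysis}
\label{sec:basic}

\subsection{Reduction to Modal Coordinates}

For $\lambda_i\ne0$ put $\beta_i:=1/\lambda_i$, so that
\begin{equation}\label{eq:gi}
g_i-w_{11}=\frac{q}{\beta_i-h}.
\end{equation}
We call the $\beta_i$ the {\em modal points}, and let $B$ be the diagonal matrix
formed from them.

Suppose that $\hat\rho<\infty$. Take a stabilizing $\Delta$ with
$\|\Delta\|_\infty\|w_{11}\|_\infty<1$ and a matrix $T$ as in the definition of
$\chi$, and set
\begin{equation}\label{eq:rho}
\rho:=\frac{\|T\|\,\|T^{-1}\|\,\|\Delta\|_\infty}
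{1-\|\Delta\|_\infty\|w_{11}\|_\infty}>0 .
\end{equation}
The infimum of $\rho$ over these choices is $\hat\rho$. It therefore suffices to
prove each lower bound for $\rho$.

\begin{lemma}\label{lem:red}
There is a matrix function $E$, analytic on the CRHP, such that
\begin{equation}\label{eq:K}
\|E(s)\|\le\rho|q(s)|\quad\text{and}\quad
K(s):=h(s)I-B+E(s)\ \text{ is nonsingular}
\end{equation}
for all $s$ in the CRHP. Moreover, for $\lambda_i\neq0$ the CRHP poles of $g_i$
are exactly the CRHP zeros of $h-\beta_i$, with the same multiplicities.
\end{lemma}
\begin{proof}
The function $\tilde\Delta:=\Delta(I-w_{11}\Delta)^{-1}$ is stable and commutes
with $D$. Let $\Lambda:=T^{-1}DAD^{-1}T$. Taking a Schur complement gives
\[
\det(I-H\nabla)=\det(I-w_{11}\Delta)\,
\det\big(I-(hI+qT^{-1}\tilde\Delta T)\Lambda\big).
\]
Let $E$ be the principal submatrix of $qT^{-1}\tilde\Delta T$ that belongs to
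the nonzero eigenvalues. The last determinant equals $\pm\det K/\det B$, so
\eqref{eq:K} follows from \eqref{eq:IS}. At a common CRHP zero of $q$ and
$h-\beta_i$, the matrix $K$ would be singular. Hence \eqref{eq:gi} has no
cancellation in the CRHP.
\end{proof}

\subsection{Counting the Modal Points}

We now show that a small perturbation can remove a strongly unstable mode only
if many other modes are unstable.

\begin{defn}
A connected open set $\cD\subset\IC$ is {\em covered} by a nonempty open set
$\Omega\subset{\rm ORHP}$ if $h$ maps $\Omega$ into $\cD$ and this map is
proper, i.e., preimages of compact sets are compact.
\end{defn}

In this situation all points of $\cD$ have the same positive number of preimages
in $\Omega$, counted with multiplicity. Every subdomain of $\cD$ is covered by
its preimage in $\Omega$. Covered sets will arise in two ways.
\begin{itemize}
\item Let $\Gamma:=\{h(j\omega):\omega\in\IR\}\cup\{0\}$ be the Nyquist plot.
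If $\cD$ misses $\Gamma$ and meets $h({\rm ORHP})$, then $\cD$ is covered by its
full preimage in the ORHP.
\item An {\em island} of an analytic function over a disk is a component of the
preimage of the disk that has compact closure in the domain of the function. An
island of $h$ in the ORHP covers its disk.
\end{itemize}

\begin{prop}\label{prop:count}
Let $\cD$ be covered by $\Omega$, and let $l$ be the number of modal points in
$\cD$. Let $\epsilon,t>0$, and suppose that $K$ is nonsingular and
$\|E\|\le\epsilon$ on $\Omega$.
\begin{itemize}
\item[(a)] If $\cD=\ID(\beta_i,t\epsilon)$ for some $i$, then
$t\le\min\{2l,\,400\sqrt l\}$.
\item[(b)] If all modal points are real and
$\cD=\bigcup_{i\in J}\ID(\beta_i,t\epsilon)$ for an index set $J$, then
\[
l\ \ge\ |J|\,e^{\pi(t-15)/2}.
\]
\end{itemize}
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app:count}.
\end{proof}

Define the loss factor
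\[
\kappa:=\begin{cases}
\min\{2m,\ \frac2\pi\ln m+15\}&\text{if all eigenvalues of $A$ are real},\\[1mm]
\min\{2m,\ 400\sqrt m\}&\text{otherwise}.
\end{cases}
\]
A modal point in a covered set lies in $h({\rm ORHP})$, so its mode is unstable
by Lemma~\ref{lem:red}. Thus $l\le m$, and we obtain the following.

\begin{cor}\label{cor:disk}
In the setting of Lemma~\ref{lem:red}, if $\ID(\beta_i,R)$ is covered by
$\Omega$ and $\|E\|\le\epsilon$ on $\Omega$, then $R\le\kappa\epsilon$.
\end{cor}

\section{Lower Bounds on RIR}
\label{sec:lower}

\subsection{Bounds from a Single Unstable Mode}

\begin{theorem}\label{thm:main}
For each integer $d\ge1$ there is a constant $C_d$, depending on $d$ alone, with
the following property. Let Assumption~\ref{ass} hold, let $i\in\IU$, and let
$g_i$ have $d$ poles in the CRHP.
\begin{itemize}
\item[(a)] We have
\[
\hat\rho\ \ge\ \frac{1}{C_d\,\kappa\,\|g_i-w_{11}\|_\infty}.
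\]
In particular, if $w_{11}=0$ and $A$ is diagonally normalizable, then
\begin{equation}\label{eq:main}
\rho_*\ \ge\ \frac{\varrho_+}{C\kappa},
\end{equation}
where $C$ depends only on the order of $h$.
\item[(b)] For additive perturbations with a constant weight,
$\hat\rho\ge\varrho_+/\kappa$. For multiplicative perturbations with $w_m=1$,
$\hat\rho\ge\varrho_+/\big((1+2\varrho_+)\kappa\big)$.
\item[(c)] If $A$ is symmetric and $d$ is odd, then
$\hat\rho\ge1/\|g_i-w_{11}\|_\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\gamma:=\|g_i-w_{11}\|_\infty$ and $\psi:=h-\beta_i$. We may assume that
$\gamma$ and $\hat\rho$ are finite, and we use Lemma~\ref{lem:red}. Then $\psi$
has $d$ zeros in the ORHP. On the imaginary axis and at infinity, $\psi\ne0$ and
$|q|\le\gamma|\psi|$.

(a) Map the ORHP conformally onto the disk $|\zeta|<1$ so that one zero of
$\psi$ goes to the origin, and regard all functions as functions of $\zeta$. One
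of the $d$ annuli $\{k/d<|\zeta|<(k+1)/d\}$, $0\le k<d$, contains no zero of
$\psi$. For this $k$ let
\[
\cA:=\{(k+\tfrac14)/d<|\zeta|<(k+\tfrac34)/d\},\qquad
\cC:=\{|\zeta|=(k+\tfrac12)/d\}.
\]
Let $b$ be the Blaschke product formed from the $d$ zeros. Each of its factors
has modulus at least $1/(8d)$ on $\cA$. The maximum principle gives
$|bq/\psi|\le\gamma$ in the disk. Hence
\begin{equation}\label{eq:tau}
\|E\|\le\tau|\psi|\ \text{ on }\cA,\qquad \tau:=(8d)^d\gamma\rho .
\end{equation}
It remains to bound $\tau$ from below.

Suppose first that $|h-\beta|\ge|\psi|/2$ on $\cC$ for every modal point
$\beta$. If $\tau<1/2$, then $\det(hI-B+xE)$ has no zero on $\cC$ for
$0\le x\le1$, so its number of zeros inside $\cC$ does not depend on $x$. That
number is positive for $x=0$ and zero for $x=1$. This contradiction gives
$\tau\ge1/2$.

Otherwise there is a modal point $\beta$ such that $|\psi-c|<|\psi|/2$ at some
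point of $\cC$, where $c:=\beta-\beta_i$. Then $c\ne0$. The function $y:=\psi/c$
has no zero in $\cA$, and $2/3<|y|<2$ at that point. There are two cases.
\begin{itemize}
\item Suppose that $y$ has an island in $\cA$ over $\ID(1,1/2)$. It is an island
of $h$ over $\ID(\beta,|c|/2)$, and $\|E\|\le\frac32\tau|c|$ on it by
\eqref{eq:tau}. Corollary~\ref{cor:disk} gives $\tau\ge1/(3\kappa)$.
\item Suppose that there is no such island. By Lemma~\ref{lem:island} in the
Appendix, $1/M\le|y|\le M$ on $\cC$ with $M\ge2$. Since only $d$ annuli can
occur, $M$ can be chosen to depend on $d$ alone. By \eqref{eq:tau} and the
maximum principle, $\|E\|\le\tau M|c|$ inside $\cC$. The component of
$\{|\psi|<|c|/(2M)\}$ that contains the origin does not meet $\cC$, so it is an
island of $h$ over $\ID(\beta_i,|c|/(2M))$. Corollary~\ref{cor:disk} gives
$\tau\ge1/(2M^2\kappa)$.
\end{itemize}
In every case $\tau\ge1/(2M^2\kappa)$, which proves the first claim with
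$C_d:=2M^2(8d)^d$. Inequality \eqref{eq:main} follows because $d$ is at most the
order of $h$.

(b) Choose $i$ so that $1/\gamma=\varrho_+$. If $q$ is constant, the disk
$\ID(\beta_i,|q|\varrho_+)$ misses $\Gamma$, and Corollary~\ref{cor:disk}
applies with $\epsilon=\rho|q|$. If $q=h$, every $z\in\Gamma$ satisfies
\[
|z-\beta_i|\ge\varrho_+|z|\ge\varrho_+(|\beta_i|-|z-\beta_i|).
\]
Thus $\ID(\beta_i,R)$ misses $\Gamma$ for $R:=\varrho_+|\beta_i|/(1+\varrho_+)$.
On its preimage $\|E\|\le\rho(|\beta_i|+R)$, and therefore
$\kappa\rho\ge R/(|\beta_i|+R)=\varrho_+/(1+2\varrho_+)$.

(c) Take $D=I$ and $T$ real orthogonal. Then $K(s)$ is real symmetric for real
$s\ge0$. The ordering of the diagonal entries of $h(s)I-B$ does not depend on
$s$. By Weyl's inequality, one of the ordered eigenvalues of $K(s)$, say
$\mu(s)$, satisfies $|\mu(s)-\psi(s)|\le\rho|q(s)|$ for all $s\ge0$. Since $d$
is odd, $\psi(0)$ and $\psi(\infty)$ have opposite signs. If $\rho\gamma<1$,
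then $\mu$ also changes sign, contrary to \eqref{eq:K}.
\end{proof}

\begin{remark}
\begin{itemize}
\item The constant $C_d$ comes from a compactness argument, and no numerical
value is claimed for it. The other constants are explicit but not optimized.
\item If $A$ is normal, we may take $D=I$, and then the diagonal structure of
$\Delta$ is used only in (c). In this case parts (a) and (b), and
Theorem~\ref{thm:profile} below, also hold for full block perturbations.
\end{itemize}
\end{remark}

\subsection{Bounds from All Unstable Modes}

When the eigenvalues are real, the unstable modes can be combined. For
$i\in\IU$ put
\[
r_i:=\dist(\beta_i,\Gamma)/\|q\|_\infty .
\]
Number the modes so that $\IU=\{1,\dots,m\}$ and $r_1\ge\dots\ge r_m$. Set
$r_k:=0$ for $k>m$, and define
\begin{equation}\label{eq:sharp}
\varrho_\sharp:=\max_{k\ge1}\,(r_k-r_{2k}).
\end{equation}
For additive perturbations with a constant weight, $r_i$ is exactly the margin
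$1/\|g_i\|_\infty$. The expression \eqref{eq:sharp} is a discrete form of the
weak-$L^\infty$ functional of Bennett, DeVore and Sharpley \cite{BDS}.

\begin{theorem}\label{thm:profile}
Let Assumption~\ref{ass} hold, and let all eigenvalues of $A$ be real. Then
\begin{equation}\label{eq:profile}
\hat\rho\ \ge\ \max_{1\le k\le l}\ \frac{r_k-r_{l+1}}{\frac2\pi\ln(l/k)+15}
\ \ge\ \frac{\varrho_\sharp}{16}.
\end{equation}
\end{theorem}
\begin{proof}
Assume that $\hat\rho<\infty$ and $r_k>r_{l+1}$. Put
$\epsilon:=\rho\|q\|_\infty$ and $t:=(r_k-r_{l+1})/\rho$. The disks
$\ID(\beta_i,t\epsilon)$, $i\le k$, miss $\Gamma$ and have centers in
$h({\rm ORHP})$. Hence each component of their union is covered. Applying
Proposition~\ref{prop:count}(b) to each component and adding, we find at least
$ke^{\pi(t-15)/2}$ modal points in the union.

Each of these points belongs to an unstable mode, and its distance from $\Gamma$
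exceeds $r_{l+1}\|q\|_\infty$. There are at most $l$ such points, so
$t\le\frac2\pi\ln(l/k)+15$. This is the first inequality. For the second, take
$l=2k-1$ and use $\frac2\pi\ln2<1$.
\end{proof}

A path network illustrates the gain over $\varrho_p$. Consider additive
perturbations with $w_a=1$ and the band-pass agent
\begin{equation}\label{eq:bp}
h(s)=\frac{2s}{(s+1)^2}=\frac12-\frac12\Big(\frac{s-1}{s+1}\Big)^2 ,
\end{equation}
whose Nyquist plot is the circle with diameter $[0,1]$. Let $A$ be twice the
adjacency matrix of the path on $n\ge5$ vertices, so that
$\lambda_i=4\cos(i\pi/(n+1))$. A mode is unstable exactly when $\lambda_i\ge1$,
and its margin is then $\min\{1/\lambda_i,\,1-1/\lambda_i\}$.

Consecutive eigenvalues differ by at most $4\pi/(n+1)$, so
$\varrho_p\le4\pi/(n+1)\to0$. On the other hand $m\le0.42(n+1)$, and the largest
$k:=\lfloor(n+1)/3\rfloor$ eigenvalues lie in $[2,4]$. Hence $r_k\ge1/4$ and
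$r_{2k}=0$. The choice $\delta_i=-\frac34h$ stabilizes the network by the small
gain theorem. Together with Theorem~\ref{thm:profile}, this gives
\[
\tfrac1{64}\le\rho_*\le\tfrac34\qquad\text{for all }n\ge5 .
\]
Thus the new bound can exceed $\varrho_p$ by an arbitrarily large factor. When
all modes have similar peak gains, $\varrho_p$ may still be the larger of the
two, and their maximum should be used.

\section{Optimality of the Bounds}
\label{sec:sharp}

In this section $w_{11}=0$ and $A$ is normal, so that $\hat\rho=\rho_*$. The
extremal networks will use fixed agent dynamics and diagonal real-rational
perturbations.

\subsection{Networks near an Oscillatory Threshold}

\begin{defn}
A point $s_0=j\omega_0$ with $\omega_0>0$ is a {\em threshold} of $W$ if
$h(s_0)h'(s_0)q(s_0)\ne0$ and $h(s)\ne h(s_0)$ for all $s$ in the CRHP other
than $\pm s_0$. It is of {\em real type} if $h(s_0)$ and $h'(s_0)$ are real, and
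of {\em complex type} if $h(s_0)$ is not real.
\end{defn}

For example, let $q=1$ or $q=h$. The agent \eqref{eq:bp} has the threshold
$s_0=j$ of real type, with $h(j)=1$ and $h'(j)=-1$. For the gene regulatory
agent of \cite{Source}, which has the form $h=c/((s+a)(s+b))$ with $a,b,c>0$,
every $j\omega_0$ with $\omega_0>0$ is a threshold of complex type.

\begin{lemma}\label{lem:real}
Let $s_0$ be a threshold of real or complex type. Let $S\in\IC^{p\times p}$ be
normal with an eigenvalue $\mu>0$, let $L\in\IC^{n\times n}$ be diagonal, and
let $X\in\IC^{n\times p}$ satisfy $X^*X=I$. Suppose that $S+X^*LX$ is nilpotent.
For real type, assume that $S$ and $X$ are real. For complex type, assume that
$X\tp X=0$. Put $\nu:=h'(s_0)/|h'(s_0)|$, $B_\epsilon:=h(s_0)I+\epsilon\nu S$,
and
\[
A_\epsilon:=\begin{cases}XB_\epsilon^{-1}X\tp&\text{for real type},\\
XB_\epsilon^{-1}X^*+\bar X\bar B_\epsilon^{-1}X\tp&\text{for complex type}.
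\end{cases}
\]
Then $A_\epsilon$ is real and normal, and it is symmetric for real type. As
$\epsilon\downarrow0$, the network with $A=A_\epsilon$ satisfies
\[
\varrho_+\ge\frac{\epsilon\,(\mu-o(1))}{|q(s_0)|},\qquad
\rho_*\le\frac{\epsilon\,(\|L\|+o(1))}{|q(s_0)|}.
\]
\end{lemma}
\begin{proof}
Write $A_\epsilon=Y\mathcal B^{-1}Y^*$, where $(Y,\mathcal B)$ is
$(X,B_\epsilon)$ for real type and
$([X\ \bar X],\diag(B_\epsilon,\bar B_\epsilon))$ for complex type. Since
$Y^*Y=I$, the structural claims follow.

Consider the modal point $\beta=h(s_0)+\epsilon\nu\mu$. Its mode has an unstable
pole at $s_0+\epsilon\mu/|h'(s_0)|+O(\epsilon^2)$. Its margin is
$\inf_\omega|h(j\omega)-\beta|/|q(j\omega)|$, which is $O(\epsilon)$. Since $q$
is bounded and $s_0$ is a threshold, only $\omega=\omega_0+O(\epsilon)$ matters
in this infimum. (For real type, $-\omega$ gives the same value as $\omega$.)
For such $\omega$,
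\[
h(j\omega)-\beta=\nu\big(j|h'(s_0)|(\omega-\omega_0)-\epsilon\mu\big)
+O(\epsilon^2),
\]
which gives the estimate of $\varrho_+$.

Every $c\in\IC$ is the value at $s_0$ of a function in $\RHinf$ of norm $|c|$,
namely a real constant or $\pm|c|(a-s)/(a+s)$ with a suitable $a>0$. Fix
$\eta>0$ and choose a stable diagonal $\Delta_0$ with
\[
q(s_0)\Delta_0(s_0)=\nu(\eta I-L),\qquad
\|\Delta_0\|_\infty\le(\|L\|+\eta)/|q(s_0)| .
\]
For $\Delta=\epsilon\Delta_0$, the determinant in \eqref{eq:IS} is a nonzero
constant times
\[
F_\epsilon:=\det\big(hI-\mathcal B+\epsilon qY^*\Delta_0Y\big).
\]
As $\epsilon\to0$, $F_\epsilon$ converges to $F_0$ uniformly on a neighborhood
of ${\rm CRHP}\cup\{\infty\}$. The only zeros of $F_0$ in
${\rm CRHP}\cup\{\infty\}$ are $\pm s_0$, each of multiplicity $p$. By conjugate
symmetry it suffices to locate the $p$ zeros of $F_\epsilon$ near $s_0$.

Set $s=s_0+\epsilon z$ and divide the first $p$ rows by $\epsilon$. The leading
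$p\times p$ block tends to
\[
\nu\big[(|h'(s_0)|z+\eta)I-(S+X^*LX)\big].
\]
For complex type the whole matrix tends to a block upper triangular matrix whose
second diagonal block is $(h(s_0)-\overline{h(s_0)})I$. By nilpotency,
$\epsilon^{-p}F_\epsilon(s_0+\epsilon z)$ tends locally uniformly to a nonzero
multiple of $(|h'(s_0)|z+\eta)^p$. Hence all $p$ zeros have the form
$s_0-\epsilon\eta/|h'(s_0)|+o(\epsilon)$, and the network is stable for small
$\epsilon$. Since $\eta$ is arbitrary, the estimate of $\rho_*$ follows.
\end{proof}

\subsection{Extremal Networks}

\begin{theorem}\label{thm:sharp}
In (a) and (b), fix a stable $W$ with $w_{11}=0$. Suprema are taken over
networks with $m\ge1$.
\begin{itemize}
\item[(a)] If $W$ has a threshold of real type and $n\ge2$, then the supremum of
$\varrho_+/\rho_*$ over symmetric $A\in\IR^{n\times n}$ is at least
$\frac2\pi\ln n$.
\item[(b)] If $W$ has a threshold of complex type and $n\ge n_0$, then the
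supremum of $\varrho_+/\rho_*$ over normal $A\in\IR^{n\times n}$ is at least
$c_0\sqrt n$. Here $c_0>0$ and $n_0$ are absolute constants.
\item[(c)] Let any $r_1\ge\dots\ge r_m>0$ be given. There is a symmetric network
of $2m$ agents \eqref{eq:bp}, with a constant additive weight, whose unstable
modes have exactly the margins $r_1,\dots,r_m$ and for which
$\rho_*\le8\varrho_\sharp$.
\end{itemize}
\end{theorem}
\begin{proof}
Parts (a) and (b) follow by inserting the matrices of Lemma~\ref{lem:mat}(a) and
(b) of the Appendix into Lemma~\ref{lem:real}.

For (c), use the matrices of Lemma~\ref{lem:mat}(c), with $q=1$ and $s_0=j$. The
modal points are $1-\epsilon r_i$, and the remaining $m$ modes are zero. For
small $\epsilon$ the margins are exactly $\epsilon r_i$, because $\Gamma$ is the
circle with diameter $[0,1]$. Also $\rho_*\le8\epsilon\max_k(r_k-r_{2k})$,
because $2\pi+1<8$. Changing the weight from $1$ to $\epsilon$ divides the
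margins and $\rho_*$ by $\epsilon$.
\end{proof}

Since $m\le n$, parts (a) and (b) show that neither growth order of $\kappa$ in
\eqref{eq:main} can be lowered. In particular, the inequality
$\varrho_+\le\rho_*$, which holds for the cyclic networks of
\cite{Cyclic,Companion}, can fail by an unbounded factor for symmetric networks.
Combining the three theorems gives two-sided statements.

\begin{cor}
Consider all symmetric networks that satisfy Assumption~\ref{ass} and have
additive perturbations with a constant weight.
\begin{itemize}
\item[(a)] Over those with $n\ge2$ agents,
\[
\frac2\pi\ln n\ \le\ \sup\frac{\varrho_+}{\rho_*}\ \le\ \frac2\pi\ln n+15 .
\]
\item[(b)] Over those, of any size, whose unstable modes have prescribed margins
$r_1\ge\dots\ge r_m>0$,
\[
\frac{\varrho_\sharp}{16}\ \le\ \inf\rho_*\ \le\ 8\varrho_\sharp .
\]
\end{itemize}
\end{cor}

\section{Conclusion}
\label{sec:concl}

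We have shown that, for diagonally normalizable networks of stable agents with
additive or multiplicative perturbations, the homogeneous bound $\varrho_+$ of
\cite{Source} controls the heterogeneous RIR. The loss is of order at most
$\sqrt m$, or $1+\ln m$ for real eigenvalues (Theorem~\ref{thm:main}), and both
orders occur (Theorem~\ref{thm:sharp}). For symmetric networks with a constant
additive weight, $\varrho_\sharp/16$ is within a constant factor of the best
bound that the margins of the unstable modes can give
(Theorems~\ref{thm:profile} and~\ref{thm:sharp}). Other diagonalizable matrices
and other stable uncertainty models are covered through \eqref{eq:convert}.
Unstable agents and the growth of $C_d$ with $d$ are not treated here.

\appendices
\section{Proof of Proposition~\ref{prop:count}}
\label{app:count}

Dividing $h$, $B$ and $E$ by $\epsilon$, we assume that $\epsilon=1$. Let
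$N(a,r)$ be the number of modal points in $\ID(a,r)$.

For a function $F$ on $\Omega$ and $z\in\cD$, let $\langle F\rangle(z)$ be the
average of $F$ over the preimages of $z$ in $\Omega$, counted with multiplicity.
If $F$ is continuous and (sub)harmonic, then so is $\langle F\rangle$. Indeed,
the preimages depend continuously on $z$, and they are locally analytic away
from the finitely many critical values of $h$. These values are removable
singularities by continuity.

\subsection{Elimination of Distant Modal Points}

Let $\ID(a,R)\subset\cD$ and $\mathcal I:=\{i:|\beta_i-a|<R+2\}$. Partition $K$
so that its first block corresponds to $\mathcal I$. On the preimage of
$\ID(a,R)$ we have $\|K_{22}^{-1}\|\le1$, and the off-diagonal blocks have norm
at most one. The Schur complement
\[
K_1:=K_{11}-K_{12}K_{22}^{-1}K_{21}=hI-B_{11}+E_1,\qquad\|E_1\|\le2,
\]
is therefore analytic and nonsingular there. Hence
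$u:=\langle\ln|\det K_1|\rangle$ is harmonic on $\ID(a,R)$. Weyl's inequality
for singular values gives
\begin{equation}\label{eq:u}
\sum_{i\in\mathcal I}\ln(|z-\beta_i|-2)\ \le\ u(z)\ \le\
\sum_{i\in\mathcal I}\ln(|z-\beta_i|+2),
\end{equation}
where the left inequality requires all $|z-\beta_i|>2$. The identity
\[
K^{-1}=\begin{bmatrix}0&0\\0&K_{22}^{-1}\end{bmatrix}
+\begin{bmatrix}I\\-K_{22}^{-1}K_{21}\end{bmatrix}K_1^{-1}
\begin{bmatrix}I&-K_{12}K_{22}^{-1}\end{bmatrix}
\]
shows that $\sigma_i(K^{-1})\le1+2\sigma_i(K_1^{-1})$ for $i\le|\mathcal I|$,
and that $\sigma_i(K^{-1})\le1$ for larger $i$. Thus, for every $k$,
\begin{equation}\label{eq:inv}
\sum_{i\le k}\ln\sigma_i(K^{-1})\ \le\
|\mathcal I|\ln(\|K_1\|+2)-\ln|\det K_1| .
\end{equation}
If $\mathcal I$ is empty, $u$ and the right side of \eqref{eq:inv} are read as
zero.

\subsection{Proof of Part (a)}

Translate the center of $\cD$ to $0$ and write $N(r):=N(0,r)$. We first show, by
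the classical disk counting argument (cf.\ \cite{Bhatia}), that
\begin{equation}\label{eq:lin}
r\le2N(r)\qquad(0<r\le t).
\end{equation}
Consider the radii in $(0,r)$ that lie within distance one of some $|\beta_i|$.
The modal point at the center accounts for a set of length at most $1$. Each of
the other $N(r)-1$ points in $\ID(0,r)$ accounts for at most $2$, and all
remaining points together for at most $1$. If $r>2N(r)$, some circle $|z|=r'<r$
therefore has distance greater than one from all modal points. The preimage of
$\ID(0,r')$ is relatively compact in $\Omega$, and $\det(hI-B+xE)$ has no zero
on its boundary for $0\le x\le1$. This determinant has a zero in the preimage
for $x=0$, hence also for $x=1$. This contradiction proves \eqref{eq:lin}.

Next let $32\le R\le t-2$ and $k:=N(R+2)$, and suppose that
$\theta:=64k/R^2\le1/6$. We claim that
\begin{equation}\label{eq:step}
N(R/8)\ln2\ \le\ (32/R+18\theta)\,k .
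\end{equation}
Use \eqref{eq:u} with $a=0$. The function $f:=k\ln(3R)-u$ is harmonic and
nonnegative on $\ID(0,R)$. Harnack's inequality gives $f\le3f(0)$ on
$\ID(0,R/2)$. The disks $\ID(\beta_i,4)$, $i\in\mathcal I$, occupy at most the
fraction $\theta$ of the area of $\ID(0,R/2)$. Outside them, \eqref{eq:u} gives
\[
f(z)\le\sum_{i\in\mathcal I}
\Big(\ln\frac{3R}{|z-\beta_i|}+\frac4{|z-\beta_i|}\Big),
\]
and every term on the right is nonnegative throughout $\ID(0,R/2)$. Over this
disk, the mean of $1/|z-\beta_i|$ is at most $4/R$. The mean of $\ln|z-\beta_i|$
is at least $\max\{\ln|\beta_i|,\ln(R/2)-\frac12\}$, and so at least $\ln M_i$,
where $M_i:=\max\{|\beta_i|,R/4\}$. Put
$\Phi:=\sum_{i\in\mathcal I}\ln(3R/M_i)\le k\ln12$. The mean value property
yields
\[
f(0)\le3\theta f(0)+\Phi+16k/R .
\]
Since $\Phi+16k/R\le3k$ and $3\theta\le1/2$, we get $f(0)\le6k$. Substituting
this back gives
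\[
f(0)\le\Phi+16k/R+18\theta k .
\]
On the other hand, $|\beta_i|+2\le M_i(1+16/R)$ for all $i\in\mathcal I$, and
$|\beta_i|+2\le\frac12M_i(1+16/R)$ when $|\beta_i|<R/8$. The right inequality of
\eqref{eq:u} at $z=0$ thus gives
\[
f(0)\ge\Phi+N(R/8)\ln2-16k/R .
\]
The last two displays prove \eqref{eq:step}.

Finally, call $r\in(0,t]$ {\em sparse} if $r>400\sqrt{N(r)}$. By \eqref{eq:lin},
a sparse $r$ satisfies $r<2(r/400)^2$, so $r>80000$. For $R:=r-2$ we then have
$32/R<0.00041$, $\theta<0.00041$ and $r/9\le R/8$. By \eqref{eq:step},
\[
N(r/9)\le\frac{0.0078}{\ln2}\,N(r)\le\frac{N(r)}{81}.
\]
Hence $r/9$ is also sparse. Repeating this step produces a sparse radius below
$80000$, which is impossible. So $t$ is not sparse. Together with
\eqref{eq:lin}, this proves (a).

\subsection{Proof of Part (b)}

The argument uses the growth of a subharmonic function along a thin strip, as in
the Levinson--Sj\"oberg theory (see \cite{Domar}). The claim is trivial for
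$t\le15$, so let $t>15$ and $t_0:=t-6$. Let $[\alpha_1,\alpha_2]$ be a component
of $\bigcup_{i\in J}[\beta_i-t_0,\beta_i+t_0]$. Every point at distance less
than $6$ from this interval belongs to $\cD$. Put $N_e:=N(\alpha_e,6)$ for
$e=1,2$.

Fix $a\in[\alpha_1+6,\alpha_2-6]$, and let $k$ be the number of modal points in
$[a-\frac12,a+\frac12]$. With $x_e:=|a-\alpha_e|-4\ge2$, we claim that
\begin{equation}\label{eq:local}
k\le235\big(N_1\exp(-\pi x_1/2)+N_2\exp(-\pi x_2/2)\big).
\end{equation}
Assume that $k\ge1$ and define
\[
v:=\frac1k\Big\langle\sum_{i\le k}\ln\sigma_i(K^{-1})\Big\rangle .
\]
The sum is the logarithm of the norm of the $k$th exterior power of $K^{-1}$,
which is analytic. So $v$ is continuous and subharmonic on $\cD$. By Weyl's
inequality,
\begin{equation}\label{eq:v1}
v(a)\ge-\ln\tfrac32,\qquad v(z)\le-\ln(|\Im z|-1)\quad\text{if }|\Im z|>1 .
\end{equation}

To bound $v$ near $\alpha_e$, apply the elimination step with center $\alpha_e$
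and $R=4$. By \eqref{eq:u}, $f:=N_e\ln12-u$ is nonnegative on $\ID(\alpha_e,4)$,
and $f(\alpha_e+3j)\le N_e\ln12$. For $|z-\alpha_e|\le2$, Harnack's inequality
gives $f(z)\le3f(\alpha_e)\le21f(\alpha_e+3j)$. Over such $z$ we have
$\|K_1\|+2\le12$, so \eqref{eq:inv} gives
\begin{equation}\label{eq:v2}
k\,v(z)\le f(z)\le53N_e\qquad(|z-\alpha_e|\le2).
\end{equation}

Consider the rectangle of points $\zeta=\xi+j\eta$ with $-x_1\le\xi\le x_2$ and
$|\eta|\le1$. On it define
\begin{align*}
c(\zeta)&:=2|\cosh(\pi\zeta/4)|^2=\cosh(\pi\xi/2)+\cos(\pi\eta/2),\\
\Theta(\zeta)&:=a+\zeta+4\tanh(\pi\zeta/4)
=a+\zeta+4\,\frac{\sinh(\pi\xi/2)+j\sin(\pi\eta/2)}{c(\zeta)} .
\end{align*}
Then $\Re\Theta\in[\alpha_1,\alpha_2]$ and $|\Im\Theta|\le5$, so $\Theta$ maps
the rectangle into $\cD$. Since $\Theta$ is analytic and $\ln c$ is harmonic,
\[
V:=v\circ\Theta+\ln(4/c)
\]
is subharmonic. It has the following properties.
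\begin{itemize}
\item At the origin $c=2$, so $V(0)\ge\ln(4/3)$ by \eqref{eq:v1}.
\item On the horizontal sides $|\Im\Theta|-1=4/c$, so $V\le0$ by \eqref{eq:v1}.
\item On the left ($e=1$) and right ($e=2$) sides,
$|\Theta-\alpha_e|\le1+8/(\exp\pi-1)<2$ and $c\ge\cosh\pi>4$. So $V\le53N_e/k$
by \eqref{eq:v2}.
\end{itemize}
In a half strip of width $2$, the harmonic measure of the end, seen from the
center line at distance $x$, is
$\frac4\pi\arctan\exp(-\pi x/2)\le\frac4\pi\exp(-\pi x/2)$. The maximum
principle therefore gives
\[
k\ln\frac43\le\frac{4\cdot53}{\pi}
\big(N_1\exp(-\pi x_1/2)+N_2\exp(-\pi x_2/2)\big),
\]
which implies \eqref{eq:local}.

The points $\beta_i$, $i\in J$, of this component lie in
$[\alpha_1+t_0,\alpha_2-t_0]$. This set is covered by the unit intervals
centered at $a=\alpha_1+t_0,\ \alpha_1+t_0+1,\dots$ with
$a\le\alpha_2-t_0+\frac12$. For these centers, the values of each $x_e$ are at
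least $t_0-4.5$ and are spaced one apart. Summing \eqref{eq:local} and using
$235/(1-\exp(-\pi/2))<297$, we find that the component contains at most
\[
297(N_1+N_2)\exp\big(-\pi(t_0-4.5)/2\big)
\]
of the points $\beta_i$, $i\in J$.

Each component has length at least $2t_0>12$. So the disks $\ID(\alpha_1,6)$ of
different components are disjoint, and likewise the disks $\ID(\alpha_2,6)$. All
of them lie in $\cD$. Adding over the components and using $594<\exp(9\pi/4)$,
we obtain
\[
|J|\le594\,l\,\exp\big(-\pi(t-10.5)/2\big)\le l\,\exp\big(-\pi(t-15)/2\big).
\]
This proves (b).

\section{Technical Results}

The first lemma is a Schottky-type form of Ahlfors' islands theorem. We include
a proof by the rescaling method of Zalcman \cite{Zalcman} and Bergweiler
\cite{Bergweiler}. For an earlier use of omitted-value theorems in
stabilization, see \cite{BE}.

\begin{lemma}\label{lem:island}
Let $\cA\subset\IC$ be a domain and $\cC\subset\cA$ a compact set. There is
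$M\ge2$ with the following property. If $y$ is analytic and zero-free on $\cA$,
has no island over $\ID(1,1/2)$, and satisfies $1/2\le|y|\le2$ at some point of
$\cC$, then $1/M\le|y|\le M$ on $\cC$.
\end{lemma}
\begin{proof}
We show that the zero-free analytic functions without such an island form a
normal family. If they do not, Zalcman's lemma \cite{Zalcman} gives members
$y_k$, points $\zeta_k\to\zeta_0\in\cA$ and numbers $t_k\downarrow0$ such that
$y_k(\zeta_k+t_kz)$ converges locally uniformly on $\IC$ to a nonconstant
meromorphic function $Y$ with bounded spherical derivative. By Hurwitz's
theorem, $Y$ is entire and zero-free. A bounded spherical derivative implies
order at most two, so $Y=\exp P$ with a nonconstant polynomial $P$.

The open set $O:=P^{-1}(\log\ID(1,3/4))$, with the principal logarithm, is
bounded. We have $Y=1$ at a point of $O$ and $|Y-1|=3/4$ on $\partial O$. For
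large $k$, $y_k$ thus has an island over $\ID(1,1/2)$ inside $\zeta_k+t_kO$.
This contradiction proves normality.

A limit of members that satisfy the condition on $\cC$ is not identically $0$ or
$\infty$. By Hurwitz's theorem it is analytic and zero-free. The existence of
$M$ follows by compactness.
\end{proof}

In the second lemma, the Toeplitz matrix in (a) is of the kind used for
triangular truncation and for Kahan's inequality \cite{Kahan73,Pokrzywa}. The
use of slowly varying weighted shifts in (b) goes back to Berg \cite{Berg}. We
need two published facts.
\begin{itemize}
\item[(F1)] \cite[Theorem~1.1 and Remark~1.3]{KS} There is an absolute constant
$C_0$ such that every square matrix $Z$ is within $C_0\|Z^*Z-ZZ^*\|^{1/2}$ of a
normal matrix in the spectral norm.
\item[(F2)] \cite{Arveson,Power} The spectral norm distance from an $M\times M$
matrix to the strictly upper triangular matrices is the maximum, over
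$1\le t\le M$, of the norm of its submatrix with rows $t,\dots,M$ and columns
$1,\dots,t$.
\end{itemize}

\begin{lemma}\label{lem:mat}
In each of the following cases there are a normal $S$, a diagonal
$L\in\IC^{n\times n}$ and a matrix $X$ with $X^*X=I$ such that $S+X^*LX$ is
nilpotent and the listed properties hold.
\begin{itemize}
\item[(a)] For $n\ge2$: $X=I$, $S$ is real symmetric with an eigenvalue at least
$\frac2\pi\ln n$, and $\|L\|\le1$.
\item[(b)] For $n\ge8$: $X\tp X=0$, $S$ has a real eigenvalue at least
$\sqrt{\lfloor n/8\rfloor}-C_0$, and $\|L\|\le C_0$.
\item[(c)] For $r_1\ge\dots\ge r_m>0$ and $n=2m$: $X$ is real, $S$ is real
symmetric with eigenvalues $r_1,\dots,r_m$, and
$\|L\|\le(2\pi+1)\varrho_\sharp$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Pi$ be the permutation matrix that reverses the coordinates, and let
$Q:=(I+j\Pi)/\sqrt2$. Then $Q$ is unitary and symmetric, $Q\Pi=jQ^*$, and
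$\Pi Q^*=-jQ$. Hence
\begin{equation}\label{eq:sym}
Z\tp=\Pi Z\Pi\quad\Longrightarrow\quad (Q^*ZQ)\tp=Q^*ZQ .
\end{equation}

(a) Let $U$ be the $n\times n$ nilpotent upper shift, and let
$Z:=\frac4\pi\sum_{k\ {\rm odd}}U^k/k$. The matrix $(Z-Z^*)/(2j)$ is Toeplitz,
and its symbol is a square wave with values $\pm1$. So its norm is at most one.
The Rayleigh quotient of $(Z+Z^*)/2$ at the all-ones vector is
$\frac4\pi\sum_{k\ {\rm odd}}\phi(k)$, where $\phi(x):=\max\{1/x-1/n,0\}$. Since
$\phi$ is convex, the trapezoidal rule with step $2$ gives
\[
2\sum_{k\ {\rm odd}}\phi(k)\ \ge\ \phi(1)+\int_1^\infty\phi(x)\,dx=\ln n .
\]
By \eqref{eq:sym}, $Q^*ZQ=S+jS'$ with real symmetric $S$ and $S'$. They are
unitarily similar to $(Z+Z^*)/2$ and $(Z-Z^*)/(2j)$, respectively. After a real
orthogonal change of basis $S'$ is diagonal, and we take $L:=jS'$.

(b) Let $p:=\lfloor n/4\rfloor$, and let $Z$ be the $p\times p$ nilpotent
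weighted shift with weights $\sqrt{\min\{k,p-k\}}$, $1\le k<p$. Then
$\|Z^*Z-ZZ^*\|\le1$ and $\|Z\|=\sqrt{\lfloor n/8\rfloor}$. By (F1) there is a
normal $S$ with $\|Z-S\|\le C_0$. Multiplying $Z$ and $S$ by a common unimodular
number, we may assume that $\|S\|$ is an eigenvalue of $S$.

Every $p\times p$ contraction is a corner of a $2p\times2p$ unitary matrix.
Diagonalizing that unitary matrix gives $Z-S=V^*L_0V$, where $V^*V=I$ and $L_0$
is diagonal with $\|L_0\|\le C_0$. Take
\[
X:=\frac1{\sqrt2}\begin{bmatrix}V\\ jV\\ 0\end{bmatrix},\qquad
L:=\diag(L_0,L_0,0),
\]
where the zero blocks have $n-4p$ rows. Then $X\tp X=0$ and $S+X^*LX=Z$.

(c) Choose $M=2^\ell$ with $M\le m<2M$. For $0\le i\le\ell$, let $P_i$ be the
orthogonal projection on $\IR^M$ that averages over each of $2^i$ consecutive
blocks of equal length. These projections are nested, have rank $2^i$, and
commute with $\Pi$. Put
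\[
S_0:=\sum_{i=0}^{\ell}(r_{2^i}-r_{2^{i+1}})P_i .
\]
The $k$th largest eigenvalue of $S_0$ is $r_{k'}$, where $k'\in[k,2k)$ is a
power of two. It differs from $r_k$ by at most $\varrho_\sharp$. Also
$r_k\le\varrho_\sharp$ for $k>M$. Keeping the eigenvectors, we obtain a real
symmetric $m\times m$ matrix $S$ with eigenvalues $r_1,\dots,r_m$ and
$\|S-\diag(S_0,0)\|\le\varrho_\sharp$.

A block that contains two indices $x$ and $y$ has length at least $|x-y|+1$, and
the block lengths of the $P_i$ are distinct powers of two. Hence
\[
0\le(S_0)_{xy}\le\frac{2\varrho_\sharp}{|x-y|+1}.
\]
After its columns are reversed, each submatrix of $S_0$ in (F2) is dominated
entrywise by $2\varrho_\sharp$ times a section of the Hilbert matrix
$[1/(a+b+1)]_{a,b\ge0}$, whose norm is $\pi$. So there is a strictly upper
triangular $Z$ with $\|Z-S_0\|\le2\pi\varrho_\sharp$. Replacing $Z$ by
$(Z+\Pi Z\tp\Pi)/2$ preserves both properties and makes \eqref{eq:sym}
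applicable. Since $Q$ commutes with $S_0$, the matrix
\[
F:=\diag(Q^*ZQ,0)-S
\]
satisfies $F\tp=F$ and $\|F\|\le\varphi:=(2\pi+1)\varrho_\sharp$, and $S+F$ is
nilpotent.

Take a Takagi factorization $F=\varphi\,VGV\tp$, with $V$ unitary and $G$
diagonal, $0\le G\le I$. With $G':=(I-G^2)^{1/2}$, the matrix
\[
\begin{bmatrix}V&0\\0&I\end{bmatrix}
\begin{bmatrix}G&G'\\G'&-G\end{bmatrix}
\begin{bmatrix}V\tp&0\\0&I\end{bmatrix}
\]
is unitary and symmetric. Its real and imaginary parts are therefore commuting
real symmetric matrices, so it equals $O\tp L_0O$ with $O$ real orthogonal and
$L_0$ diagonal and unitary. Let $X$ consist of the first $m$ columns of $O$, and
let $L:=\varphi L_0$. Then $X^*LX=F$.
\end{proof}

\end{document}
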